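# Truthful approximation schemes for the multiple knapsack problem with arbitrary valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple knapsack problem as an auction. There are $m$ bins with arbitrary integral capacities and $n$ bidders. Each bidder can receive space in one bin and has a private, nondecreasing, integer-valued valuation for the amount received. The valuations are accessed by value queries.

We give a randomized mechanism that is truthful for every outcome of its coin tosses and has expected welfare at least $1-\epsilon$ times the optimum. Its worst-case running time is $2^{O(\epsilon^{-6}\log^2(1/\epsilon))}+\mathrm{poly}(N)$, where $N$ is $n+m$ plus the bit lengths of the largest capacity and the largest value. If the largest capacity has $L$ bits and is shared by at least $C\epsilon^{-2}L^2\log(n+1)$ bins, for a suitable constant $C$, we obtain the same ratio with a deterministic truthful mechanism in time $\mathrm{poly}(N,1/\epsilon)$.

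## 1 Introduction

In the multiple knapsack problem (MKP), items with sizes and profits compete for space in bins of different capacities. Often the items belong to customers who alone know what the space is worth to them, and who would accept a smaller amount at a lower price. Examples are the sale of contiguous pieces of several frequency bands and the sale of uninterrupted time on machines with fixed periods of non-availability.

A *multiple knapsack auction* has $m$ bins with integral capacities $c=c_1\ge\dots\ge c_m\ge0$, where $c\ge1$, and $n$ bidders. Bidder $i$ has a private nondecreasing valuation $v_i:\{0,\dots,c\}\to\mathbb N_0$ with $v_i(0)=0$. A *value query* returns $v_i(a)$ for given $i$ and $a$. An allocation gives each bidder a size $a_i$ and packs the positive sizes into the bins without splitting them. Its *welfare* is $\sum_i v_i(a_i)$.

We write $OPT$ for the maximum welfare, $OPT(I)$ for the maximum welfare of a set $I$ of bidders, and $-i$ for the set of all bidders except $i$. Let $L$ be the bit length of $c$, let $V=\max_i v_i(c)$, and let $N=n+m+L+\log(V+1)$. The classical MKP is the case of *single-minded* bidders, whose valuations have one step.

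A mechanism computes an allocation and payments. It is *truthful* if every bidder maximizes value minus payment by reporting the true valuation, whatever the others report. A randomized mechanism is *universally truthful* if it is truthful for every fixed outcome of its random choices. This is stronger than *truthfulness in expectation*, which protects only the expected utility. A family of $(1-\epsilon)$-approximations is a PTAS if it is polynomial for each fixed $\epsilon$, an EPTAS if its running time is $f(1/\epsilon)\,\mathrm{poly}(N)$, and an FPTAS if it is $\mathrm{poly}(N,1/\epsilon)$.

**Results.** Chekuri and Khanna [5] found a PTAS for MKP and showed that two bins already exclude an FPTAS unless P = NP. Jansen [12, 13] obtained an EPTAS, with running time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+\mathrm{poly}(n)$ in [13]. He also gave an FPTAS for instances with many bins of the largest capacity [13]. Fairstein, Kulik and Shachnai [8] gave a PTAS for the multiple-choice version, which corresponds to valuations listed step by step. None of these algorithms addresses incentives.

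Briest, Krysta and Vöcking [3] gave a truthful FPTAS for single-minded bidders and one bin, and a truthful PTAS for bidders with one private value and a fixed number of bins. When the number of bins is part of the input, the best published dominant-strategy guarantee known to us is the $(2+\epsilon)$-approximation of Chekuri and Gamzu [4], again for single-minded bidders.

Arbitrary valuations have been studied for one bin, under the name multi-unit auctions. Dobzinski and Nisan [7] gave a deterministic truthful 2-approximation and proved that VCG-based mechanisms need exponentially many queries to do better. Dobzinski and Dughmi [6] found an FPTAS that is truthful in expectation, and Vöcking [16] found a universally truthful PTAS. Our main result handles arbitrary bins and arbitrary valuations at once.

**Theorem 1.1** *For every $\epsilon\in(0,1/2]$ there is a universally truthful mechanism for multiple knapsack auctions with expected welfare at least $(1-\epsilon)OPT$. It uses only value queries and runs in worst-case time $2^{O(\epsilon^{-6}\log^2(1/\epsilon))}+\mathrm{poly}(N)$.*

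Apart from incentives, this gives a randomized EPTAS for the multiple-choice problem of [8]. Under a hypothesis of the kind used for the FPTAS in [13], we can remove both the randomization and the exponential term.

**Theorem 1.2** *There is a constant $C$ such that the following holds for every $\epsilon\in(0,1/2]$. Multiple knapsack auctions with at least $C\epsilon^{-2}L^2\log(n+1)$ bins of capacity $c$ have a deterministic truthful mechanism with welfare at least $(1-\epsilon)OPT$. It uses only value queries and runs in time $\mathrm{poly}(N,1/\epsilon)$.*

In both mechanisms the payments are computed within the stated time. They are nonnegative and never exceed the reported value of the size received.

**Techniques.** VCG payments require exact optimization over a range of outcomes that the bidder cannot influence. The schemes for MKP, in contrast, choose their roundings by looking at the bids.

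For Theorem 1.1 we discard a small random sample of the bidders and use their bids to cut the bins into *slots*. Selling a fixed set of slots is a bipartite matching problem. The main step shows that whatever the sample can earn, the other bidders can almost reproduce at full scale, provided that no single value is large. The additive error corresponds to $\mathrm{poly}(1/\epsilon)$ bidders, independently of $n$, $m$ and $L$. We prove a rounding lemma for the configuration LP with an error of the same kind. As a result, only $\mathrm{poly}(1/\epsilon)$ bidders need individual treatment. A random coloring separates them from the matching market.

For Theorem 1.2 we make round sizes slightly cheaper in a configuration LP. An optimal solution then uses few different sizes and can be chosen with few fractional bidders. Each of these picks an integral size at VCG prices and is served in a reserved bin.

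Several ingredients come from earlier work. The separate treatment of the largest bins, the shifting arguments and the selection of items by a flow follow [13], and geometric grouping goes back to [15]. Rewarding round numbers to make exact optimization tractable is an idea of [6], used in additive form in [16]. Letting each bidder derive a scale from the other bids, with drop-outs, is due to Vöcking [16] and builds on consensus estimates [9]. Random sampling auctions were introduced in [10] and color coding in [1]. A large supply was used for deterministic truthfulness in a different setting in [2].

**Organization of the paper.** Section 2 develops the exact optimization tools and proves Theorem 1.2. Section 3 shows how to obtain slots from a sample. Section 4 combines these methods and proves Theorem 1.1. Throughout, $\delta=\Theta(\epsilon)$ is a parameter with $\delta\le1/4$ and $1/\delta$ integral, and $\log$ has base 2.

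## 2 Auctions with Many Bins of the Largest Capacity

The mechanism of this section has the following steps.

(1) Set aside a few bins of capacity $c$.

(2) Solve exactly a linear program for the other bins, obtaining a solution with few fractional bidders.

(3) Give each integral bidder its size in this solution, and each fractional bidder a favorite size at its VCG prices.

(4) Pack all these sizes, using the bins that were set aside.

Subsections 2.1 and 2.2 make no assumption on the capacities and are used again later.

### 2.1 Round numbers

For $1\le t<2^L$ let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put
$$t^-=t-2^{\nu(t)},\qquad t^+=t+2^{\nu(t)},\qquad \lambda(t)=L-\nu(t).$$
Set $\lambda(0)=0$. Then $\lambda(t^-)<\lambda(t)$, and $\lambda(t^+)<\lambda(t)$ whenever $t^+<2^L$.

Let $f$ be a monotone function on $\{0,\dots,c'\}$, where $c'\le c$, and let $\Delta>0$. A point $t\in\{1,\dots,c'\}$ is *$\Delta$-critical* for $f$ if $|f(t)-f(t^-)|\ge\Delta$, or $t^+>c'$, or $|f(t^+)-f(t)|\ge\Delta$.

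**Lemma 2.1** *If $|f(c')-f(0)|\le k\Delta$, there are at most $L(k+1)$ critical points. They can be listed with $O(L(k+1))$ evaluations of $f$.*

**Proof:** Call a dyadic interval $[j2^l,(j+1)2^l]$ with $0\le j2^l\le c'$ *steep* if its right end exceeds $c'$ or $f$ changes by at least $\Delta$ on it. There are at most $k+1$ steep intervals of each length. The parent of a steep interval is steep, so a search from $[0,2^L]$ downwards finds them all. A critical point $t$ is an end of a steep interval of length $2^{\nu(t)}$, and it is the only end that is an odd multiple of this length. ∎

We also apply the lemma when $f$ and $\Delta$ are logarithms of rational numbers. All comparisons are then still between rationals.

A *pattern* for capacity $c'$ is an integer sequence $0=t_0\le t_1\le\dots\le t_k\le c'$. It cuts off slots of sizes $t_j-t_{j-1}$.

**Lemma 2.2** *Let $f_1,\dots,f_k:\{0,\dots,c'\}\to[0,B]$ be nondecreasing with $f_j(0)=0$. A pattern that maximizes*
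$$\sum_{j=1}^k\big(f_j(t_j-t_{j-1})-\Delta\lambda(t_j)\big)$$
*can be found with $\mathrm{poly}(k,L,B/\Delta)$ evaluations and arithmetic operations.*

**Proof:** Let $F_j(u)$ be the maximum of the first $j$ terms subject to $t_j\le u$, with $F_0=0$. Since $f_j$ is nondecreasing,
$$F_j(u)=\max_{t\le u}\big(\Phi_j(t)-\Delta\lambda(t)\big),\qquad\text{where }\ \Phi_j(t)=\max_{u\le t}\big(F_{j-1}(u)+f_j(t-u)\big).$$
The function $\Phi_j$ is nondecreasing with values in $[0,jB]$. If $t\ge1$ is not $\Delta$-critical for $\Phi_j$, then $t^-$ is strictly better than $t$ in the first maximum. Hence $F_j$ is a step function whose steps begin at $0$ or at critical points of $\Phi_j$.

Given the steps of $F_{j-1}$, we evaluate $\Phi_j(t)$ by trying their left ends. Lemma 2.1 then yields the steps of $F_j$. The pattern is recovered by backtracking. ∎

### 2.2 A configuration LP that can be solved exactly

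We treat multisets of sizes as measures on $\{1,\dots,c\}$. For a nonnegative measure $A$, let $A(s)$ be the total mass of the sizes that are at least $s$. Write $A\preceq A'$ if $A(s)\le A'(s)$ for all $s$. This means that the mass of $A$ can be assigned to mass of $A'$ of no smaller size. For multisets the assignment can be chosen integral. Let $\langle a\rangle$ be the unit mass at $a$, with $\langle0\rangle=0$.

Let $\mathbf c'$ be a list of at most $m$ capacities, each at most $c$. A *configuration* of a bin is a multiset of sizes that fits into it. A *fractional packing* into $\mathbf c'$ is a sum, over the bins, of convex combinations of configurations.

For a pattern $\mathbf t$ with $n$ slots, put
$$Y_{\mathbf t}=\sum_{j=1}^n\langle t_j-t_{j-1}\rangle+\frac1m\Big(1-\frac1{nL}\sum_{j=1}^n\lambda(t_j)\Big)\langle c\rangle .$$
Let $\mathcal Y(\mathbf c')$ be the set of sums, over the bins, of convex combinations of the measures $Y_{\mathbf t}$ for patterns that fit the bin. The coefficient of the added term $\langle c\rangle$ lies in $[0,1/m]$. This gives two properties.

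- **(Y1)** Every multiset that can be packed into $\mathbf c'$ with at most $n$ slots per bin is $\preceq Y$ for some $Y\in\mathcal Y(\mathbf c')$.
- **(Y2)** Every $Y\in\mathcal Y(\mathbf c')$ satisfies $Y\preceq Y'+\langle c\rangle$ for a fractional packing $Y'$ with the same patterns.

**Lemma 2.3** *Take a feasible and bounded linear program with explicit variables and constraints and one further condition: $X\preceq Y$ for some $Y\in\mathcal Y(\mathbf c')$. Suppose that $X$ is a nonnegative measure on a listed set of sizes and depends affinely on the explicit variables. Then an exact optimum, with an explicit representation of $Y$, can be computed in time polynomial in $n$, $m$, $L$ and the length of the explicit data.*

**Proof:** It suffices to require $X(s)\le Y(s)$ at the listed sizes. Let $\alpha_s\ge0$ be the dual multipliers of these constraints, and put $y(a)=\sum_{s\le a}\alpha_s$. To separate the dual constraints of a bin, we must maximize
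$$\sum_j y(t_j-t_{j-1})-\frac{y(c)}{nLm}\sum_j\lambda(t_j)$$
over its patterns. This is trivial if $y(c)=0$. Otherwise it is Lemma 2.2 with $B/\Delta=nLm$. The ellipsoid method therefore solves the dual in polynomial time, and the polynomially many generated patterns support a primal optimum [11]. ∎

### 2.3 Prices, fractional bidders and packing

Put
$$\rho=\delta/L,\qquad d=L\big(\lceil\log_{1+\rho}(n+1)\rceil+1\big)=O\big(\delta^{-1}L^2\log(n+1)\big).$$
Assume that $\mu\ge8d/\delta$ bins have capacity $c$. We set $2d+1$ of them aside. Let $\mathbf c'$ list the remaining bins, of which $\mu'\ge\mu/2$ have capacity $c$.

In the LP, a bidder who takes size $a\ge1$ consumes
$$u_a=w(a)\big(\langle a\rangle+\langle c\rangle/n\big),\qquad w(a)=(1+\rho)^{\lambda(a)}\in[1,1+2\delta].$$
Set $u_0=0$ and $\xi=\delta/(m+1)$. For a set $I$ of bidders and a measure $U$, let $W(I,U)$ be the value of
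$$\begin{aligned}\max\quad&\sum_{i\in I}\sum_{a=0}^c v_i(a)x_{ia}+\xi\zeta\\
&\sum_a x_{ia}=1\quad(i\in I),\qquad x\ge0,\quad\zeta\ge0,\\
&U+\zeta\langle c\rangle+\sum_{i,a}x_{ia}u_a\preceq Y,\qquad Y\in\mathcal Y(\mathbf c').\end{aligned}$$
The program is feasible if $U$ has total mass at most $\mu'$. Each $u_a$ has mass at most $4\le\mu'$. The value is concave in $U$ and nonincreasing with respect to $\preceq$. Every solution has $\zeta\le m+1$, so $\xi\zeta\le\delta$.

**Lemma 2.4** *Every optimal solution uses at most $d$ different positive sizes. For an explicit $U$, an optimal solution can be computed with value queries in time polynomial in $N$, $1/\delta$ and the length of $U$.*

**Proof:** Take an optimal dual solution of the full program, and define $y$ as in Lemma 2.3. The dual constraint for $\zeta$ gives $y(c)\ge\xi>0$. Put
$$\tilde y(a)=y(a)+y(c)/n,\qquad\psi(a)=w(a)\tilde y(a)\ \ (a\ge1),\qquad\psi(0)=0.$$
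Suppose that $x_{ia}>0$ in an optimal solution, where $a\ge1$. By complementary slackness, $a$ maximizes $v_i-\psi$.

If $a^+\le c$, then $\psi(a^+)\ge\psi(a)$ because $v_i$ is nondecreasing. Since $w(a)\ge(1+\rho)w(a^+)$, we get $\tilde y(a^+)\ge(1+\rho)\tilde y(a)$. So in every case $a$ is $\log(1+\rho)$-critical for $\log\tilde y$. As $\tilde y(c)/\tilde y(0)=n+1$, Lemma 2.1 gives the first claim.

For the second claim, let $g_i=v_i(c)-v_i$. Comparing $a$ with $a^-$ and with $c$ gives
$$g_i(a^-)-g_i(a)\ge\psi(a)-\psi(a^-)\ge\rho\,y(c)/n>0,\qquad g_i(a)\le\psi(c)\le4y(c).$$
The values are integers, so
$$g_i(a^-)-g_i(a)\ge\max\Big\{1,\frac{\rho\,g_i(a)}{4n}\Big\}\ge\frac{\rho}{8n}\big(1+g_i(a)\big).$$
Thus $a$ is $\log(1+\rho/(8n))$-critical for $\log(1+g_i)$. These points depend only on $v_i$, and Lemma 2.1 lists them in polynomial time. We restrict each bidder to these sizes and $0$, and apply Lemma 2.3. ∎

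The price of size $a$ for bidder $i$ is
$$\pi_i(a)=W(-i,0)-W(-i,u_a)\ge0 .$$
It does not depend on $v_i$, and $\pi_i(0)=0$. A *best response* is a size that maximizes $v_i-\pi_i$.

**Lemma 2.5** *A best response can be computed in time $\mathrm{poly}(N,1/\delta)$.*

**Proof:** For $0\le k\le L$ and $0\le b\le c$ put
$$f_k(b)=W(-i,0)-W\big(-i,(1+\rho)^k(\langle b\rangle+\langle c\rangle/n)\big).$$
These values are nondecreasing in $k$ and $b$ and can be computed by Lemma 2.4. They are at most $nV+\delta$. They are at least $\xi/n$, since the mass $\langle c\rangle/n$ can be added to $\zeta$ once it is no longer required. Concavity of $W$ gives $f_k(b)\ge(1+\rho)f_{k-1}(b)$.

Let $a$ be the largest best response. Suppose that $a\ge1$, and put $k=\lambda(a)$. If $a^+\le c$, then $\pi_i(a^+)>\pi_i(a)$, and so
$$f_{k-1}(a^+)\ge\pi_i(a^+)>\pi_i(a)=f_k(a)\ge(1+\rho)f_{k-1}(a).$$
Hence $a$ is $\log(1+\rho)$-critical for $\log f_{k-1}$. It suffices to try $0$ and the critical points for all $k$. ∎

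The mechanism computes an optimal solution for $W=W(\{1,\dots,n\},0)$. It keeps the totals $\sum_i x_{ia}$ of the at most $d$ positive sizes in use, and moves to an optimal vertex of the resulting transportation problem. This vertex has at most $n+d$ positive variables, so at most $d$ bidders are fractional.

A bidder with $x_{ia}=1$ receives size $a$. A fractional bidder receives a best response. Every bidder $i$ pays $\pi_i(a_i)$.

**Lemma 2.6** *The mechanism is truthful, its allocation can be packed in polynomial time, and its welfare is at least $(1-5\delta)OPT$.*

**Proof:** If $x_{ia}=1$, then for every size $b$,
$$v_i(a)+W(-i,u_a)=W\ge v_i(b)+W(-i,u_b).$$
So every bidder receives a best response to prices that it cannot influence. This proves truthfulness, and the utility is nonnegative because $\pi_i(0)=0$.

Each fractional bidder gets its own reserved bin. The largest size among the integral bidders gets one more. By (Y2), the remaining sizes form a multiset $A\preceq Y'$ for a fractional packing $Y'$.

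There are at most $d$ different sizes in $A$. Move to a vertex of the polytope of convex multipliers, on the configurations of $Y'$, that satisfy the corresponding inequalities $A(s)\le Y'(s)$. The number of positive multipliers exceeds the number of bins by at most $d$. Using one whole bin for each positive multiplier therefore accommodates $A$ with at most $d$ further reserved bins.

To bound $W$, take an optimal allocation and empty its $2d+2$ least valuable bins of capacity $c$. This costs at most $(\delta/2)OPT$. The remaining multiset $A^*$ and one slot of size $c$ fit into $\mathbf c'$. Assigning each remaining bidder its size with weight $1/(1+2\delta)$ consumes at most $A^*+\langle c\rangle$. By (Y1),
$$W\ge(1-\delta/2)(1-2\delta)OPT.$$

The demand $(\mu'/4)u_c$ is feasible, so concavity gives $\pi_i(c)\le4W/\mu'$. A fractional bidder obtains value at least $v_i(c)-\pi_i(c)$. The fractional bidders thus lose at most $4dW/\mu'\le\delta W$ in total, and the welfare is at least $(1-\delta)W-\delta$. Since $OPT$ is zero or at least one, the bound follows. ∎

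Choosing $\delta=1/\lceil5/\epsilon\rceil$ proves Theorem 1.2.

## 3 Auctions in Which All Values Are Small

Now the capacities $\mathbf c'$ are arbitrary. We are given a pool $P$ of bidders and a number $\Theta>0$, and we compete only with allocations in which no bidder has value above $\Theta$. The procedure is as follows.

(1) Put each bidder into a sample $S$ independently with probability $\delta$.

(2) Solve a linear program in which each bidder of $P\cap S$ counts $\kappa=1/\delta-2$ times.

(3) Round its solution to a packed multiset $Z$ of slots.

(4) Match the bidders of $P\setminus S$ to the slots, with at most one slot per bidder.

### 3.1 Rounding a fractional packing

**Lemma 3.1** *Suppose that a fractional packing uses $k$ types of slots, where the slots of type $j$ have a common positive size and total mass $n_j$. Then we can compute in polynomial time an integral packing with between $n_j-j$ and $n_j$ slots of type $j$, for every $j$.*

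**Proof:** We use induction on $k$. The case $k=0$ is trivial.

Move to a vertex of the polytope of convex multipliers, on the given configurations, that preserve the $k$ masses. At most $k$ bins then use more than one configuration. Fix the contents of the other bins, and let $n'_j$ be the mass of type $j$ in the fractional bins.

Delete type $k$ from the configurations of the fractional bins and apply the induction hypothesis to these bins. It places at most $n'_j$ slots of each type $j<k$. If type $k$ has size $s$, the total free space in these bins is therefore at least $n'_ks$. Filling a bin with slots of size $s$ wastes less than $s$, so there is room for at least $n'_k-k$ such slots. We insert as many as fit, up to $\lfloor n'_k\rfloor$. ∎

**Lemma 3.2** *There is a number $R=O(\delta^{-2}\log^2(1/\delta))$ with the following property. Given $X\preceq Y\in\mathcal Y(\mathbf c')$, we can compute in polynomial time a multiset $Z$, packed into $\mathbf c'$, with*
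$$Z(s)\ge(1-2\delta)X(s)-R\qquad\text{for all }s.$$

**Proof:** Let $Y'$ be the fractional packing from (Y2). For $j=1,2,\dots$ let $s_j$ be the largest size with $Y'(s_j)\ge(1+\delta)^{j-1}$, as long as such a size exists. Give each slot the smallest type $j$ for which its size is at least $s_j$, and shrink it to size $s_j$. Delete the slots without a type. Then apply Lemma 3.1.

Suppose that $(1+\delta)^{j-1}\le Y'(s)<(1+\delta)^j$. Then $s_j\ge s$, and the types $1,\dots,j$ have total mass at least $(1+\delta)^{j-1}$. Hence
$$Z(s)\ge(1+\delta)^{j-1}-j^2 .$$
We have $j^2\le\delta(1+\delta)^{j-1}$ as soon as $j$ exceeds a suitable multiple of $\delta^{-1}\log(1/\delta)$. For all $j$ it follows that
$$Z(s)\ge(1-2\delta)Y'(s)-O(\delta^{-2}\log^2(1/\delta)).$$
This also holds if $Y'(s)<1$. Finally, $X(s)\le Y'(s)+1$. ∎

A *fractional assignment* is a vector $x\ge0$ with $\sum_{a\ge1}x_{ia}\le1$ for each bidder. Its *demand* is $\sum_{i,a}x_{ia}\langle a\rangle$.

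**Lemma 3.3** *Let $X$ and $Z$ be as in Lemma 3.2. Let $x$ be a fractional assignment with demand $\preceq X$, and let $0\le p_i(a)\le\min\{v_i(a),\Theta\}$. Then the bidders of $x$ have a matching to $Z$ with welfare at least*
$$(1-2\delta)\sum_{i,a}p_i(a)x_{ia}-R\Theta .$$

**Proof:** Scale $x$ by $1-2\delta$ and delete mass $R$, beginning with the largest sizes. If less mass is present, delete all of it. The remaining demand is $\preceq Z$. We obtain a fractional bipartite matching of the stated value, and the bipartite matching polytope is integral. ∎

### 3.2 Slots from a sample

Define levels $\theta_j=\Theta(1+\delta)^{1-j}$ for $j=1,\dots,J$, where $J$ is the first index with $\theta_J\le\delta\Theta/n$. Put $\theta_{J+1}=0$. Let $p_i(a)$ be the largest of the numbers $\theta_1,\dots,\theta_{J+1}$ that does not exceed $v_i(a)$.

Step (2) solves the following program over the fractional assignments $x$ of $P\cap S$:
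$$LP_S=\max\Big\{\kappa\sum_{i,a}p_i(a)x_{ia}\ :\ X=\kappa\sum_{i,a}x_{ia}\langle a\rangle\preceq Y,\ \ Y\in\mathcal Y(\mathbf c')\Big\}.$$
For each bidder and level only the smallest size that reaches the level is needed, and binary search finds it. So Lemma 2.3 applies. Step (3) applies Lemma 3.2 to the optimal $X$. The resulting multiset $Z$ depends on no valuation outside $S$.

The optimal solution of $LP_S$ is tailored to the sample. We therefore need a bound that holds uniformly over all its possible choices.

**Lemma 3.4** *Fix $j$ lists of bidders, each without repetitions and independent of $S$. Let $Q$ range over all unions of one prefix, possibly empty, from each list, and put*
$$D=\max_Q\big(\kappa|Q\cap S|-|Q\setminus S|\big)\ge0 .$$
*Then $\mathbb E[D]\le2j\delta^{-2}\ln(1+4j\delta^{-3})$.*

**Proof:** Let $\chi_i=\kappa$ for $i\in S$ and $\chi_i=-1$ otherwise. Then $\mathbb E[\chi_i]=-\delta$ and $\mathbb E[\chi_i^2]\le1/\delta$. Put $\tau=\delta^2/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{\tau\chi_i}]\le1-\delta^3/4$.

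If the prefixes have lengths $l_1,\dots,l_j$, then $|Q|\ge(l_1+\dots+l_j)/j$. Summing over all choices gives
$$\mathbb E[e^{\tau D}]\le\Big(\sum_{l\ge0}e^{-\delta^3l/(4j)}\Big)^j\le(1+4j\delta^{-3})^j .$$
Jensen's inequality completes the proof. ∎

**Theorem 3.5** *Let $(a_i)_{i\in\Lambda}$ be an allocation into $\mathbf c'$, independent of $S$, with $\Lambda\subseteq P$ and $v_i(a_i)\le\Theta$ for all $i\in\Lambda$. Then the best matching of $P\setminus S$ to $Z$ has expected welfare at least*
$$(1-5\delta)\sum_{i\in\Lambda}v_i(a_i)-O\big(\delta^{-3}\log(1/\delta)\big)\,\Theta .$$

**Proof:** We first show that $LP_S$ is large. We may assume $a_i\ge1$ for $i\in\Lambda$. List $\Lambda$ by decreasing $a_i$, and let $D_0$ be the quantity of Lemma 3.4 for this one list. Put $A=\sum_{i\in\Lambda}\langle a_i\rangle$.

Setting $x_{i,a_i}=1$ for $i\in\Lambda\cap S$ gives $X(s)\le A(s)+D_0$ for all $s$. After deleting mass $D_0$ from the largest sizes of $X$, the solution is feasible by (Y1). The deletion costs at most $D_0\Theta$. We have $\kappa\delta=1-2\delta$ and $p_i(a_i)\ge v_i(a_i)/(1+\delta)-\delta\Theta/n$. Therefore
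$$\mathbb E[LP_S]\ge(1-3\delta)\sum_{i\in\Lambda}v_i(a_i)-\big(\delta+\mathbb E[D_0]\big)\Theta. \tag{1}$$

Next we transfer an optimal solution $x$ of $LP_S$ to the unsampled bidders. For each level $\theta_j$, list the bidders of $P$ who reach this level, ordered by the smallest size at which they reach it. Every set $\{i\in P:v_i(a)\ge\theta_j\}$ is a prefix of this list. Let $D_j$ be the quantity of Lemma 3.4 for the first $j$ lists.

Build a flow network with one *request* for each pair $(i,a)$ with $x_{ia}>0$ and $p_i(a)>0$. This request has supply $\kappa x_{ia}$ and level $p_i(a)$. It may send flow to every $i'\in P\setminus S$ with $v_{i'}(a)\ge p_i(a)$. Each such bidder absorbs at most one unit in total.

Consider any set of requests with levels at least $\theta_j$. Let $Q$ contain all $i'\in P$ with $v_{i'}(a)\ge p_i(a)$ for some request $(i,a)$ in the set. Then $Q$ is a union of prefixes of the first $j$ lists. It contains the owners of these requests, and $Q\setminus S$ is their neighborhood in the network. Their total supply is thus at most
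$$\kappa|Q\cap S|\le|Q\setminus S|+D_j .$$
By the max-flow min-cut theorem, all but $D_j$ of the supply on the first $j$ levels can be routed.

Add the levels one at a time and augment to a maximum flow each time. Augmenting paths never reduce the flow out of a request, so a single flow meets this bound for all $j$. If flow goes from $(i,a)$ to $i'$, assign that fraction of size $a$ to $i'$. We obtain a fractional assignment of $P\setminus S$ with demand $\preceq X$. Its value with respect to the functions $p_{i'}$ is at least
$$LP_S-\sum_{j=1}^J(\theta_j-\theta_{j+1})D_j. \tag{2}$$

The numbers $(\theta_j-\theta_{j+1})/\Theta$ form the distribution of a geometric variable with mean $1+1/\delta$, truncated at $J$. By Lemma 3.4, the sum in (2) therefore has expectation $O(\delta^{-3}\log(1/\delta))\Theta$. Lemma 3.3 and (1) now give the theorem. ∎

## 4 General Auctions

We use the parameters
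$$K=\delta^{-4}\lceil\log(1/\delta)\rceil,\qquad M=K/\delta,\qquad h=K+M/\delta,\qquad q=h^2/\delta,$$
$$G=\lceil\log(1/\delta)\rceil/\delta,\qquad\Gamma=2^G .$$
By adding bins of capacity zero we may assume $m\ge M$. The mechanism has these steps.

(1) Independently draw the sample $S$, a uniform color in $\{1,\dots,q\}$ for each bidder, and a uniform shift $\omega\in\{0,\dots,G-1\}$.

(2) For each bidder $i\notin S$, derive a scale $\sigma_i$ from the other bids, or exclude the bidder.

(3) For each scale, build a range of outcomes. An outcome sells part of the $M$ largest bins directly and sells the remaining space as slots.

(4) Optimize exactly over the range for $\sigma_i$. Give bidder $i$ its share of the optimum at the VCG price.

### 4.1 Largest bins and valuable bidders

A *division* is a vector $(r_1,\dots,r_M)=2^j(k_1,\dots,k_M)$ with integers $0\le j<L$ and $0\le k_b\le2M/\delta$, such that $r_b\le c_b$ for all $b$. The number $r_b$ is the space of bin $b$ that will be cut into slots.

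**Lemma 4.1** *There are a division $r$, disjoint sets $H$ and $\Lambda$ of bidders, and sizes $a_i$ with the following properties.*

- *We have $|H|\le h$, and $H$ can be packed into the capacities $c_1-r_1,\dots,c_M-r_M$.*
- *The set $\Lambda$ can be packed into $r_1,\dots,r_M,c_{M+1},\dots,c_m$, and $v_i(a_i)\le OPT/K$ for $i\in\Lambda$.*
- *The welfare of $H\cup\Lambda$ is at least $(1-6\delta)OPT$.*

**Proof:** Start with an optimal allocation. Empty the $K$ least valuable of the first $M$ bins, at a cost of at most $\delta\,OPT$. Fewer than $K$ bidders have value above $OPT/K$. Move each of them that lies in a later bin to an emptied bin of its own.

Let $H$ consist of these high-value bidders that are still packed, together with the $1/\delta$ most valuable bidders of each of the first $M$ bins. Call the other packed bidders *light*. If bin $b\le M$ has total value $w_b$, every light bidder in it has value at most $\delta w_b$.

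Let $\ell_b$ be the light load of bin $b\le M$, and let $\ell=\ell_{b^*}$ be the largest of these loads. If $\ell<M/\delta$, take $r_b=\ell_b$ and stop. Otherwise choose a power of two $\gamma$ with $\delta\ell/(2M)<\gamma\le\delta\ell/M$, and put $r_b=\gamma\lfloor\ell_b/\gamma\rfloor$. This is a division.

Line up the light bidders of bin $b$ in $[0,\ell_b]$. Delete the bidder that crosses the point $r_b$, if there is one. Over all bins this costs at most $\delta\,OPT$. Take out the bidders that lie beyond $r_b$. Their total size over all bins is less than $M\gamma\le\delta\ell$.

Since $r_{b^*}\ge(1-\delta)\ell$, the interval $[0,r_{b^*}]$ contains $1/\delta-1$ disjoint intervals of length $\delta\ell$. In one of them, the bidders lying completely inside have total value at most $2\delta w_{b^*}$. Delete these bidders and the at most two that cross its ends. This costs at most $4\delta\,OPT$ and makes room for all bidders taken out. Let $\Lambda$ be the set of remaining light bidders. ∎

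### 4.2 A range for each scale

Fix a scale $\sigma>0$. A *frame* consists of

- a division $r$,
- a choice of at most $h$ colors, each assigned to one of the first $M$ bins, and
- a threshold $\Theta=2^j\sigma/K$ with $0\le j\le G$.

The number of frames is at most
$$L\,(2M/\delta+1)^M(qM+1)^h(G+1)=L\cdot2^{O(\delta^{-6}\log^2(1/\delta))}.$$
For a frame, let $P$ be the set of bidders whose colors were not chosen. Let $Z$ be the slots that Section 3 computes for $P$, $\Theta$ and the capacities $r_1,\dots,r_M,c_{M+1},\dots,c_m$.

The range $\mathcal R_\sigma$ contains two kinds of outcomes. Each outcome carries an *offset*.

- **Single outcomes.** One bidder outside $S$ receives all of bin 1, and the others receive nothing. The offset is $\sigma$.
- **Frame outcomes.** Choose a frame and a matching of $P\setminus S$ to its slots $Z$. For each $b\le M$, also choose a pattern for capacity $c_b-r_b$. It has one slot, possibly of size zero, for each unsampled bidder whose color is assigned to $b$, in the order of their indices. The offset is $-\frac{\sigma}{nL}\sum\lambda(t_j)$, summed over the cut points of these $M$ patterns.

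All outcomes are feasible allocations, and all offsets lie in $[-\sigma,\sigma]$. The *score* of an outcome is its welfare plus its offset. The range and the offsets depend only on $\sigma$, the capacities, the random choices and the valuations in $S$.

**Lemma 4.2** *Suppose that $OPT(-i)<\Gamma\sigma$ for some $i\notin S$. Then an outcome of maximum score in $\mathcal R_\sigma$ can be computed in time $2^{O(\delta^{-6}\log^2(1/\delta))}\mathrm{poly}(N)$, for $\sigma$ of bit length $\mathrm{poly}(N,G)$. The algorithm is deterministic and does not need to know $i$.*

**Proof:** Replace each unsampled valuation $v_j$ by $\hat v_j(a)=\max\{v_j(a),v_j(c)-\Gamma\sigma\}$. Only $v_i$ can change. An outcome whose score changes has new score at most
$$v_i(c)-\Gamma\sigma+OPT(-i)+\sigma<v_i(c)+\sigma .$$
The right side is the score of the single outcome for $i$. So the maximizers remain the same. After subtracting the constants $\hat v_j(0)$, all unsampled valuations lie in $[0,\Gamma\sigma]$.

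Within a frame, the matching and the $M$ patterns involve disjoint sets of bidders and can be optimized separately. For the matching we use a maximum-weight bipartite matching algorithm. For each pattern we use Lemma 2.2 with $B/\Delta=\Gamma nL$. We compare the results of all frames and all single outcomes, breaking ties by a fixed rule. ∎

**Lemma 4.3** *Fix $\sigma$ with $\sigma\le\delta\,OPT$ and $OPT\le\Gamma\sigma$. In expectation over the sample and the colors, an outcome of maximum score has welfare at least $(1-O(\delta))OPT$.*

**Proof:** Take $r$, $H$ and $\Lambda$ from Lemma 4.1. One of the available thresholds satisfies $OPT/K\le\Theta\le2\,OPT/K$.

With probability at least $1-\delta$, the bidders of $H$ have distinct colors. In that case consider the frame with this $r$ and $\Theta$ that assigns the color of each bidder in $H$ to its bin. Condition on the colors.

The patterns can give every bidder of $H\setminus S$ its size $a_i$. In expectation this preserves a fraction $1-\delta$ of the value of $H$. The pool $P$ is independent of $S$, so Theorem 3.5 applies to $\Lambda\cap P$. By the choice of $K$, its additive error is $O(\delta)OPT$.

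A fixed bidder of $\Lambda$ shares a color with $H$ with probability at most $h/q\le\delta$. Averaging over the colors, the best welfare in $\mathcal R_\sigma$ has expectation at least $(1-O(\delta))OPT$. Maximizing the score instead of the welfare loses at most $2\sigma\le2\delta\,OPT$. ∎

### 4.3 Agreeing on the scale

The scale used for a bidder must not depend on its own bid. Different bidders may therefore use different ranges, and we must make sure that their shares still fit together.

Let $\bar v_i(a)$ be $v_i(a)$ rounded up to a power of two, with zero left unchanged. For a set $I$ of bidders, let $\mathrm{est}(I)$ be the maximum of $\sum\bar v_i(a)x_{ia}$ over the fractional assignments of $I$ whose demand is $\preceq Y$ for some $Y\in\mathcal Y(c_1,\dots,c_m)$. Binary search and Lemma 2.3 compute it in polynomial time. Put $\eta=\mathrm{est}(\{1,\dots,n\})$ and $\eta_i=\mathrm{est}(-i)\le\eta$.

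**Lemma 4.4** *There is a constant $C_0$ with $OPT(I)\le\mathrm{est}(I)\le C_0\,OPT(I)$ for all $I$. At most one bidder $i$ has $\eta_i<\eta/2$. Such a bidder satisfies $v_i(c)>v_j(c)$ for all $j\ne i$.*

**Proof:** The lower bound follows from (Y1). For the upper bound apply Lemmas 3.2 and 3.3 with $1/4$ in place of $\delta$, with $p_i=\bar v_i/2$ and with $\Theta=OPT(I)$. They give $OPT(I)\ge\mathrm{est}(I)/4-O(1)\cdot OPT(I)$.

In an optimal solution for $\eta$, bidder $i$ contributes at least $\eta-\eta_i$. This exceeds $\eta/2$ for at most one bidder. For that bidder and every $j\ne i$,
$$\bar v_i(c)\ge\eta-\eta_i>\eta_i\ge\bar v_j(c).$$
The rounding is monotone, so $v_i(c)>v_j(c)$. ∎

Call the numbers $2^{\omega+kG}$, $k\in\mathbb Z$, *grid points*. Each power of two is a grid point with probability $1/G$. Bidder $i$ is treated by the first of the following rules that applies.

(a) If $i\in S$, it receives nothing and pays nothing.

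(b) If $\eta_i=0$, it pays nothing. It receives size $c$ if $v_i(c)>0$, and nothing otherwise.

(c) If $(\eta_i,2\eta_i]$ contains a grid point, it receives nothing and pays nothing.

(d) Otherwise let $\sigma_i$ be the largest grid point not exceeding $\eta_i$. Compute an outcome $o$ of maximum score in $\mathcal R_{\sigma_i}$ by Lemma 4.2, which applies because $OPT(-i)\le\eta_i<\Gamma\sigma_i$. Bidder $i$ receives its size in $o$ and pays
$$\max_{o'\in\mathcal R_{\sigma_i}}\mathrm{score}_{-i}(o')-\mathrm{score}_{-i}(o).$$
Here $\mathrm{score}_{-i}$ is the score with $v_i$ replaced by zero. The maximum is computed by Lemma 4.2 as well.

**Lemma 4.5** *For every outcome of the random choices, the mechanism is truthful and the sizes it awards can be packed.*

**Proof:** The rule that applies to bidder $i$ does not depend on $v_i$. In rules (a)–(c) a false report cannot help. In rule (d) the scale, the range and the offsets do not depend on $v_i$ either. The bidder's utility is the true score of $o$ minus $\max_{o'}\mathrm{score}_{-i}(o')$. A true report maximizes this quantity and makes it nonnegative. The payment is nonnegative by definition.

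For feasibility we may assume $\eta>0$, since otherwise nobody receives anything. Let $\sigma$ be the largest grid point not exceeding $\eta$. If bidder $i$ reaches rule (d) and $\eta_i\ge\eta/2$, then $(\eta_i,\eta]$ contains no grid point, and so $\sigma_i=\sigma$.

By Lemma 4.4, at most one bidder $i^*$ has $\eta_{i^*}<\eta/2$. Suppose that there is no such bidder, or that it falls under (a) or (c), or that it falls under (d) with $\sigma_{i^*}=\sigma$. Then all awarded sizes come from the same outcome in $\mathcal R_\sigma$, and we use its packing.

In the remaining case $i^*\notin S$ and $OPT(-i^*)\le\eta_{i^*}<\sigma$. Every frame outcome in $\mathcal R_\sigma$ then has score at most
$$v_{i^*}(c)+OPT(-i^*)<v_{i^*}(c)+\sigma .$$
By Lemma 4.4, the single outcome for $i^*$ also beats every other single outcome. It is therefore the unique optimum in $\mathcal R_\sigma$, and all other bidders receive nothing. The size awarded to $i^*$ fits into bin 1. ∎

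**Lemma 4.6** *The expected welfare of the mechanism is at least $(1-O(\delta))OPT$.*

**Proof:** We may assume $OPT>0$.

*Case 1: $\eta_i\le\delta\,OPT$ for some $i$.* Then $v_i(c)\ge OPT-OPT(-i)\ge(1-\delta)OPT$. With probability at least $1-\delta-1/G$, this bidder falls under (b) or (d). Under (b) it receives size $c$. Under (d), a comparison with its single outcome shows that its size $a$ satisfies
$$v_i(a)+OPT(-i)+\sigma_i\ge v_i(c)+\sigma_i .$$
In both cases its value is at least $(1-2\delta)OPT$.

*Case 2: $\eta_i>\delta\,OPT$ for all $i$.* The interval $(\delta\,OPT,\,2C_0OPT]$ contains a grid point with probability at most
$$\frac{1+\log(2C_0/\delta)}{G}=O(\delta).$$
Suppose that it contains none. Then all unsampled bidders reach rule (d) with the same scale $\sigma$, and we have $\sigma\le\delta\,OPT$ and $\Gamma\sigma>OPT$. This event and the value of $\sigma$ depend only on $\omega$ and the valuations. Lemma 4.3 gives the bound. ∎

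Let $C_1\ge4$ be an upper bound on the constant in Lemma 4.6, and choose $\delta=1/\lceil C_1/\epsilon\rceil$. The mechanism computes $n$ estimates and calls the algorithm of Lemma 4.2 at most $2n$ times. Its running time is thus $2^{O(\epsilon^{-6}\log^2(1/\epsilon))}\mathrm{poly}(N)$. The inequality $xy\le x^2+y^2$ gives the additive form of this bound. This proves Theorem 1.1.

## 5 Remark

Theorem 1.1 cannot be strengthened to an FPTAS unless NP ⊆ BPP, since MKP with two bins is a special case [5]. Our exponent is far from the known lower bound, however: under the Exponential Time Hypothesis, a deterministic scheme for MKP cannot run in time $2^{o(1/\epsilon)}\mathrm{poly}(N)$ [14]. We do not know whether universal truthfulness is compatible with an exponent nearly linear in $1/\epsilon$. We also leave open whether the dependence on $L$ and $n$ in the hypothesis of Theorem 1.2 can be removed.
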